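# THE VALUE OF DATA IN SPARSE TWO-STAGE LIKELIHOOD ROBUST PROGRAMS: AN N LOG N FORECAST HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Love and Bayraksan asked when one more observation lowers the optimal cost of a likelihood robust program. We ask how far ahead that cost can be forecast. The first stage has a linear cost on a box. Each scenario has a known, bounded, Lipschitz, convex recourse cost that involves at most $s$ first-stage variables, and these groups of variables may overlap arbitrarily. For fixed $s$ and a fixed likelihood level, $N$ independent observations forecast the optimal cost after $M$ observations with uniformly vanishing error if and only if $M=o(N\log N)$. Consequently, the true optimal value of such a program in $d$ variables can be estimated to any fixed accuracy from $O(d/\log d)$ observations, although finding a good decision can require order $d$. With binary variables, or with $s$ of order $\log N$, forecasting can fail at a constant multiple of $N$. The constants in our upper bounds are large.

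## 1 INTRODUCTION AND MOTIVATION

A planner who has solved a stochastic program with $N$ observations must often decide whether to pay for more. Love and Bayraksan (2013) studied this question for the two-stage likelihood robust linear program (LRLP-2), an extension of the model of Wang, Glynn, and Ye (2016). They gave a condition under which the next observation lowers the optimal cost. Bertsimas, Gupta, and Kallus (2018) define a similar one-step price of data and estimate it by resampling. A recent preprint (arXiv:2612.39687) values a batch of observations under a Dirichlet prior. We ask how large a batch can be valued without any prior.

The question is difficult when the number $d$ of variables is comparable to $N$ or larger. The current solution then overfits, and many variables may not appear in any observed scenario. Dimension-free bounds on the optimal value, such as those of Guigues, Juditsky, and Nemirovski (2017), need a favorable geometry that a box lacks.

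A sharp answer is known for a different question. Good and Toulmin (1956) predicted the number of new species in a future sample. Orlitsky, Suresh, and Wu (2016) showed that a smoothed version of their estimator reaches samples of order $N\log N$, and that no estimator reaches further. The same logarithmic gain occurs for support size and entropy (Valiant and Valiant 2011), for $L_1$ distance (Jiao, Han, and Weissman 2018), and for Lipschitz additive properties (Hao and Orlitsky 2020). These quantities are sums of separate contributions of individual outcomes. An optimal cost is not, because the best value of one variable can depend on all the others.

We show that the logarithmic gain survives this interaction. For the sparse convex programs defined in Section 2, we provide:

1. a forecast of the future optimal cost, with an error bound free of the number of variables, the number of scenarios, and the distribution (Theorem 1);
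2. a matching lower bound on the horizon (Theorem 2);
3. examples showing that neither convexity nor sparsity can be dropped (Proposition 4);
4. the order $d/\log d$ of the sample size needed to estimate the true optimal value to a small fixed accuracy (Proposition 6).

The closest earlier result is that of Orlitsky, Suresh, and Wu (2016). Their problem is one particular program with $s=1$, for which their error rate is much better than ours. We borrow their idea of damping the Good–Toulmin series.

Among results for quantities that are not additive, Kong and Valiant (2018) estimate the error of the best linear predictor from $o(d)$ samples under conditions on the covariates. Klusowski and Wu (2020) use smoothing to count the components of a sampled chordal graph. Kapralov et al. (2020) approximate matching size within a constant factor from sampled edges. We know of no earlier $d/\log d$ bound for general sparse convex programs.

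We also use the idea of estimating an optimal value by simulating a local algorithm (Parnas and Ron 2007; Yoshida 2011). Fischer, Lachish, and Vasudev (2015) replace certain queries by uniformly sampled input positions. Here the sampling distribution is unknown and arbitrary, and the input to be queried has not yet been collected.

Section 2 states the problem, and Section 3 writes the optimal cost approximately as a sum of local terms. Section 4 constructs the forecast, and Section 5 determines its limits. Section 6 treats side constraints and large ambiguity sets. Section 7 applies the results to the value of unlimited data, and Section 8 concludes.

## 2 FORMULATION OF THE FORECASTING PROBLEM

Observations $\omega_1,\omega_2,\dots$ are drawn independently from an unknown distribution $p$ on scenarios $1,\dots,n$. Let $M_\omega$ count scenario $\omega$ among the first $M$ observations. For a relative likelihood level $\gamma'\in(0,1]$, the optimal cost is

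$$
z_M=\min_{x\in[0,1]^d}\ \max_{\tilde p}\Big\{cx+\sum_\omega \tilde p_\omega h_\omega(x):\ \sum_\omega M_\omega\log\frac{\tilde p_\omega}{M_\omega/M}\ge\log\gamma'\Big\}, \tag{1}
$$

where $\tilde p$ ranges over probability vectors. The vector $c\in\mathbb R^d$ and the recourse costs $h_\omega$ are known. Put $r=\log(1/\gamma')$.

We call the program **$s$-sparse** if every $h_\omega:[0,1]^d\to[0,1]$ is convex, satisfies $|h_\omega(x)-h_\omega(x')|\le\|x-x'\|_1$, and depends only on the variables in a set $I_\omega$ of size at most $s$. We say that $\omega$ *involves* these variables. After scaling, this covers an LRLP-2 on a box whose technology matrices each have at most $s$ nonzero columns. The second stage may have any size, and a variable may be involved in any number of scenarios.

A *forecast* is a function $\hat z$ of the program and of $\omega_1,\dots,\omega_N$. Since $z_N$ is known, forecasting $z_M$ is the same as forecasting the value $z_N-z_M$ of the additional data. For $M\ge N$, define

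$$
R_s(N,M)=\sup_{s\text{-sparse programs}}\ \inf_{\hat z}\ \sup_p\ \mathbb E|\hat z-z_M|.
$$

The outer supremum includes all $d$ and $n$.

## 3 BASIC PROPERTIES

### 3.1 Reduction to a Poisson Sample

Replacing $x_v$ by $1-x_v$ when $c_v<0$ shifts all costs by a known constant, so we assume $c\ge0$. Extend $h_\omega$ to $\mathbb R^d$ by $\min_{x'\in[0,1]^d}\{h_\omega(x')+\|x-x'\|_1\}$. Its subgradients then have entries in $[-1,1]$ and vanish outside $I_\omega$. Let $g_\omega(x)$ be the one of least Euclidean norm.

For a finite sample $D$, let

$$
\Phi(D)=\min_{x\in[0,1]^d}\Big\{Mcx+\sum_{\xi\in D}h_\xi(x)\Big\},\qquad S_M=\frac{\Phi(\omega_1,\dots,\omega_M)}{M}.
$$

Thus $S_M$ is the sample average optimal value. Pinsker's inequality gives

$$
0\le z_M-S_M\le\sqrt{r/(2M)}. \tag{2}
$$

Let $D_m$ be a sample whose size is Poisson with mean $m$. Adding an observation raises $\Phi$ by an amount in $[0,1]$, so

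$$
|\mathbb ES_M-\mathbb E\Phi(D_M)/M|\le M^{-1/2}. \tag{3}
$$

We use the bounded differences inequality (McDiarmid 1989) in the following form. Suppose that $F_1,\dots,F_L$ are functions of $j$ independent variables, and each changes by at most $b$ when one variable is replaced. Then

$$
\mathbb E\max_l|F_l-\mathbb EF_l|\le b\sqrt{j\log(2L)/2}. \tag{4}
$$

This applies to $S_M$ with $j=M$ and $b=1/M$.

### 3.2 Neighborhoods

Fix an integer $T\ge1$. Give each observation $\xi$ independent standard exponential *marks* $\tau_1(\xi),\dots,\tau_{2T}(\xi)$. Let $P$ be the law of a marked observation. For a set $C$ of observations, let $I(C)$ be the set of variables they involve. For $v\in I(D)$, let $\mathrm{first}_k(v,D)$ be the observation with the smallest $k$th mark among those in $D$ that involve $v$.

Starting from a *root* $\xi\in D$, set

$$
C_{2T}=\{\xi\},\qquad C_{k-1}=C_k\cup\{\mathrm{first}_k(v,D):v\in I(C_k)\},\quad k=2T,\dots,1.
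$$

The *neighborhood* of $\xi$ is $C(\xi,D)=C_0$. The construction makes at most $Q=(1+s)^{2T}-1$ look-ups, so $|C_0|\le Q+1$.

Call a pair $(\xi,C)$ *closed* if $C(\xi,C)=C$. Its *void* $V(\xi,C)$ is the set of all possible marked observations $\zeta$ such that, for some $k$ and some $v\in I(C_k)\cap I_\zeta$,

$$
\tau_k(\zeta)<\tau_k(\mathrm{first}_k(v,C)).
$$

No member of $C$ lies in the void. For $\xi\in C\subseteq D$ with distinct marks,

$$
C(\xi,D)=C\iff(\xi,C)\text{ is closed and }D\cap V(\xi,C)=\emptyset. \tag{5}
$$

Indeed, by induction over the look-ups, either side implies that every look-up has the same answer in $D$ as in $C$. This gives the other side.

Let $\nu$ be the measure on closed pairs $(\xi,\{\xi,\xi_1,\dots,\xi_j\})$ given by $(M^j/j!)P^{\otimes(j+1)}$, for $0\le j\le Q$. Write $u=M\,P(V(\xi,C))$. For a bounded sequence $a$, write $\bar a(\lambda)=\mathbb Ea(\mathrm{Poi}(\lambda))$.

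**Proposition 1** For bounded measurable $\psi$ and $m=\theta M>0$,

$$
\frac1m\,\mathbb E\sum_{\substack{(\xi,C)\text{ closed}\\ C\subseteq D_m}}\psi(\xi,C)\,a\big(|D_m\cap V(\xi,C)|\big)=\int\theta^{|C|-1}\psi\,\bar a(\theta u)\,d\nu. \tag{6}
$$

Moreover, for every $p$ and $M$,

$$
\int(1+u)^{-Q-1}\,d\nu\le e(Q+1). \tag{7}
$$

*Proof.* We use the multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4). It states that an expected sum over ordered $(j+1)$-tuples of distinct points of $D_m$ equals the integral, against $(mP)^{\otimes(j+1)}$, of the expected summand with the tuple added to $D_m$. Each closed pair corresponds to $j!$ tuples. The added points avoid the void, so the count in the void is Poisson with mean $\theta u$. This proves (6).

Now take $\psi=1$ and $a(K)=\mathbf 1\{K=0\}$. By (5), each root contributes exactly one term, so

$$
\int\theta^{|C|-1}e^{-\theta u}\,d\nu=1.
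$$

Choosing $\theta=1/(1+y)$ gives $\nu\{u\le y\}\le e(1+y)^Q$ for all $y\ge0$. Integrating this against $(Q+1)(1+y)^{-Q-2}\,dy$ gives (7). ∎

### 3.3 Local Structure of the Optimal Cost

The next result is where convexity enters. Its proof combines projected stochastic subgradient steps (Nemirovski et al. 2009) with the estimation of a count from minimal marks (Cohen 1997).

**Proposition 2** For every $s$-sparse program there is a function $\varphi$ on closed pairs, with values in $[0,1+s]$ and not depending on $p$, such that every finite sample $D$ satisfies

$$
\Big|\mathbb E_{\rm marks}\sum_{\xi\in D}\varphi(\xi,C(\xi,D))-\Phi(D)\Big|\le\frac{2s|D|}{\sqrt T}.
$$

*Proof.* Let $m_v$ count the observations involving $v$, so that $\sum_v m_v\le s|D|$. For $v\in I(D)$ put $\kappa_v=\min\{1,Mc_v/m_v\}$. Then

$$
\Phi(D)=\min_{x\in[0,1]^d}\sum_{\xi\in D}\Big[h_\xi(x)+\sum_{v\in I_\xi}\kappa_vx_v\Big]. \tag{8}
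$$

To see this, set $x_v=0$ whenever $Mc_v\ge m_v$. By the Lipschitz condition this increases neither objective, and the two objectives then agree.

Estimate $\kappa_v$ by

$$
\hat\kappa_v=\min\Big\{1,\ \frac{Mc_v}{T}\sum_{k=1}^T\tau_k(\mathrm{first}_k(v,D))\Big\}.
$$

The $T$ summands are independent exponentials with mean $1/m_v$. Since $|\min(1,by)-\min(1,b)|\le|y-1|$ for $b,y\ge0$, we have $\mathbb E|\hat\kappa_v-\kappa_v|\le T^{-1/2}$. Let $F$ be the objective in (8) with $\hat\kappa$ in place of $\kappa$. It follows that

$$
\mathbb E|\min F-\Phi(D)|\le s|D|/\sqrt T. \tag{9}
$$

Start from $x^0_v=1/2$ and let $\eta=1/(4\sqrt T)$. For $j=1,\dots,T$ and $v\in I(D)$, set

$$
x_v^j=\mathrm{proj}_{[0,1]}\Big(x_v^{j-1}-\eta\big[\hat\kappa_v+g_{\zeta,v}(x^{j-1})\big]\Big),\qquad \zeta=\mathrm{first}_{T+j}(v,D).
$$

Condition on the first $T$ marks, and let $x^*$ minimize $F$. Given all marks of index below $T+j$, the observation $\zeta$ is uniform among those involving $v$. Hence the conditional means of the brackets, multiplied by $m_v$, form a subgradient of $F$ at $x^{j-1}$. Each bracket is at most 2 in absolute value. In the norm $\|x\|^2=\sum_v m_vx_v^2$, therefore,

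$$
\mathbb E\|x^j-x^*\|^2\le\mathbb E\|x^{j-1}-x^*\|^2-2\eta\,\mathbb E[F(x^{j-1})-F(x^*)]+4\eta^2\sum_v m_v .
$$

Summing over $j$ gives

$$
0\le\frac1T\sum_{j=0}^{T-1}\mathbb E[F(x^j)-\min F]\le\Big(\frac1{8\eta T}+2\eta\Big)\sum_v m_v\le\frac{s|D|}{\sqrt T}. \tag{10}
$$

Assign to $\xi$ the score

$$
\frac1T\sum_{j=0}^{T-1}\Big[h_\xi(x^j)+\sum_{v\in I_\xi}\hat\kappa_vx_v^j\Big]\in[0,1+s].
$$

The scores sum to $T^{-1}\sum_{j<T}F(x^j)$, so (9) and (10) give the stated bound.

It remains to check that the score is a function of $(\xi,C(\xi,D))$. For $v\in I(C_T)$, the look-ups determine $\hat\kappa_v$. For $v\in I(C_{T+j})$, the observation $\mathrm{first}_{T+j}(v,D)$ lies in $C_{T+j-1}$. By induction on $j$, the look-ups determine $x_v^0,\dots,x_v^j$ for every $v\in I(C_{T+j})$. Taking $j=T$ finishes the proof. ∎

## 4 THE VALUE OF FUTURE DATA

By Proposition 2, it suffices to know how often each neighborhood will occur in the future sample. If that sample is $t$ times larger than ours, (6) shows that the Good–Toulmin weights $a(K)=(1-t)^K$ formally give an unbiased answer. These weights are too large to use. We need damped weights whose error decays fast enough for (7) to apply.

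**Proposition 3** There is an absolute constant $c_0\ge1$ with the following property. Let $q\ge1$ be an integer, $0<\delta<1$, $t\ge2$, and $\Lambda=c_0(q^2+\log(1/\delta))$. Then some sequence $a$, with $|a(K)|\le e^{\Lambda t}$ for all $K$ and $a(K)=0$ for $K>\Lambda t$, satisfies

$$
|\bar a(\lambda)-e^{-t\lambda}|\le\delta(1+t\lambda)^{-q}\qquad\text{for all }\lambda\ge0.
$$

*Proof.* Let $\rho(\theta)=(4\pi)^{-1/2}e^{-\theta^2/4}$, so that $\int\cos(\theta\sqrt y)\rho(\theta)\,d\theta=e^{-y}$. For $R\ge1$, let $\chi$ be the indicator of $[-R-2q,R+2q]$ convolved $2q$ times with the uniform density on $[-1,1]$. Then $0\le\chi\le1$, $\chi=1$ on $[-R,R]$, and $\chi=0$ outside $[-b,b]$, where $b=R+4q$. Its weak derivatives of order at most $2q$ are bounded by 1. Define

$$
G(y)=\int\cos(\theta\sqrt y)\,\rho(\theta)\chi(\theta)\,d\theta=\sum_{K\ge0}G_Ky^K,\qquad |G_K|\le\frac{b^{2K}}{(2K)!}.
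$$

Cauchy's estimate on a unit circle gives $|\rho^{(j)}(\theta)|\le j!\,e^{-(|\theta|-1)^2/4}$ for $|\theta|\ge1$. By integration by parts and Leibniz's rule, for $y\ge0$,

$$
(1+y)^q|G(y)-e^{-y}|\le\big\|(1-\partial^2)^q[\rho(1-\chi)]\big\|_1\le4\cdot8^q(2q)!\,e^{-(R-1)^2/4}.
$$

Choose $R$ to make the right side equal to $2^{-q-1}\delta$. Then $b^2=O(q^2+\log(1/\delta))$.

Put $a_0(K)=K!\,G_K(t-1)^K$. Its Poisson mean is $e^{-\lambda}G((t-1)\lambda)$. Since $1+(t-1)\lambda\ge(1+t\lambda)/2$, this mean is within $(\delta/2)(1+t\lambda)^{-q}$ of $e^{-t\lambda}$. Also,

$$
|a_0(K)|\le(b^2t)^K/K!\le e^{b^2t}.
$$

Take $c_0$ so large that $\Lambda\ge e^2b^2$, and let $a(K)=a_0(K)\mathbf 1\{K\le\Lambda t\}$. For $K>\Lambda t$ we have $|a_0(K)|\le e^{-K}$. The bound $\lambda^i\Pr(\mathrm{Poi}(\lambda)=K)\le(K+i)!/K!$ also gives

$$
(1+t\lambda)^q\Pr(\mathrm{Poi}(\lambda)=K)\le(1+t(K+q))^q\le(3K^2)^q.
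$$

The truncation therefore adds an error of at most $(1+t\lambda)^{-q}\sum_{K>\Lambda}e^{-K}(3K^2)^q$. The sum is at most $\delta/2$ if $c_0$ is a sufficiently large absolute constant. ∎

We can now define the forecast. Given $\varepsilon\in(0,1)$ and $M\ge N$, set

$$
T=\Big\lceil\frac{16s^2}{\varepsilon^2}\Big\rceil,\quad m=\frac N2,\quad t=\frac Mm,\quad q=Q+1,\quad\delta=\frac{\varepsilon}{2e(1+s)(Q+1)}.
$$

With $\varphi$ from Proposition 2 and $a$ from Proposition 3, let

$$
U(D)=\mathbb E_{\rm marks}\sum_{\substack{(\xi,C)\text{ closed}\\ C\subseteq D}}t^{|C|-1}\,a\big(|D\cap V(\xi,C)|\big)\,\varphi(\xi,C),
$$

$$
\hat z=\frac1m\sum_{j=0}^N\Pr(\mathrm{Poi}(m)=j)\,U(\omega_1,\dots,\omega_j). \tag{11}
$$

**Theorem 1** For every $s\ge1$ and $\varepsilon\in(0,1)$ there is a constant $\Gamma=(1+s)^{O(s^2/\varepsilon^2)}$ such that, for every $s$-sparse program, every $p$, and all $M\ge N\ge1$, the forecast (11) satisfies

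$$
\mathbb E|\hat z-z_M|\le\varepsilon+\frac{e^{\Gamma M/N}}{\sqrt N}+\sqrt{\frac r{2M}}. \tag{12}
$$

For any $L$ such programs on the same scenarios, all forecast from the same observations,

$$
\mathbb E\max_{l\le L}|\hat z^{\,l}-S_M^l|\le\varepsilon+e^{\Gamma M/N}\sqrt{\frac{\log(2L)}N}. \tag{13}
$$

*Proof.* We first bound the bias. By (6) with $\theta=1/t$,

$$
\mathbb EU(D_m)/m=\int\varphi\,\bar a(u/t)\,d\nu.
$$

By Proposition 3 and (7), this is within $(1+s)\delta e(Q+1)=\varepsilon/2$ of $\int\varphi e^{-u}\,d\nu$. By (5) and (6) with $\theta=1$, the latter integral equals $M^{-1}\mathbb E\sum_{\xi\in D_M}\varphi(\xi,C(\xi,D_M))$. Proposition 2 now gives

$$
|\mathbb EU(D_m)/m-\mathbb E\Phi(D_M)/M|\le\varepsilon. \tag{14}
$$

Next we bound the effect of one observation. Let $D'=D\cup\{\zeta\}$, give $D$ and $D'$ common marks, and put $J=\lfloor\Lambda t\rfloor+2$. Call a closed pair in $D'$ *live* if its void contains at most $J-1$ members of $D'$. Only live pairs contribute to the sums defining $U(D)$ and $U(D')$.

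In a live pair, each look-up $\mathrm{first}_k(v,C)$ returns one of the first $J$ members of $D'$ involving $v$, in the order of mark $k$. The successive answers determine $C$, so a root has at most $J^Q$ live pairs. Its total contribution to either sum is therefore at most

$$
W_0=(1+s)(tJ)^Qe^{\Lambda t}
$$

in absolute value.

The two contributions of a root $\xi$ can differ only if $\zeta\in C\cup V(\xi,C)$ for some live pair $(\xi,C)$. In that case there is a chain $\xi=\xi_0,\dots,\xi_l=\zeta$, with indices $k_1>\dots>k_l$ and variables $v_i\in I_{\xi_{i-1}}\cap I_{\xi_i}$, such that each $\xi_i$ is among the first $J$ members involving $v_i$ in the order of mark $k_i$.

Let $m_v$ now count the members of $D'$ involving $v$. The indices $k_i$ are distinct, so a specified chain has this property with probability at most $\prod_i(J/m_{v_i})$. Count chains backward from $\zeta$. Given $\xi_i$, there are at most $s$ choices of $v_i$ and then at most $m_{v_i}$ choices of $\xi_{i-1}$. The factors $m_{v_i}$ cancel, and the expected number of affected roots is at most

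$$
\sum_l\binom{2T}{l}(sJ)^l=(1+sJ)^{2T}.
$$

Thus, for every $D$ and $\zeta$,

$$
|U(D\cup\{\zeta\})-U(D)|\le W:=2W_0(1+sJ)^{2T}. \tag{15}
$$

Since $2T\le Q\le\sqrt\Lambda$, we have $W\le2(1+s)(Q+1)(tJ^2)^Qe^{\Lambda t}\le e^{O(\Lambda t)}$, with an absolute implied constant.

By (15), $|U(D)|\le W|D|$. Stopping the sum in (11) at $N$ therefore changes its mean by at most $W\Pr(\mathrm{Poi}(m)\ge N)$, which is at most $2W/N$ by Chebyshev's inequality. Replacing one observation changes $\hat z$ by at most $4W/N$. Combining these facts with (3), (4), and (14) gives

$$
\mathbb E\max_l|\hat z^{\,l}-S^l_M|\le\varepsilon+\frac{2W}N+\frac1{\sqrt M}+(4W+1)\sqrt{\frac{\log(2L)}{2N}}.
$$

This proves (13) with $\Gamma=O(\Lambda)=(1+s)^{O(s^2/\varepsilon^2)}$. Taking $L=1$ and using (2) proves (12). ∎

For example, if $M\le N\log N/(4\Gamma)$, the middle term of (12) is at most $N^{-1/4}$. At any fixed accuracy and for large $N$, one can therefore value a batch that is larger than the present sample by a factor of order $\log N$.

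## 5 ASYMPTOTIC ANALYSIS OF THE FORECAST HORIZON

Our lower bounds use Le Cam's two-prior argument. Suppose that two priors on $p$ give laws of $(\omega_1,\dots,\omega_N)$ within total variation distance $\epsilon$. Suppose also that, with probability tending to one, the target is at most $y$ under one prior and at least $y+\Delta$ under the other, where $\Delta>0$ is fixed. Clipping a forecast to $[y,y+\Delta]$ and adding its two expected errors shows that its worst-case error is at least

$$
\Delta(1-\epsilon)/2-o(1). \tag{16}
$$

**Theorem 2** Fix $s\ge1$ and $\gamma'\in(0,1]$, and let $M=M(N)\ge N$. Then $R_s(N,M)\to0$ if and only if $M=o(N\log N)$.

The necessity is, in substance, the lower bound for unseen species. We include a proof that uses generating functions as in Polyanskiy, Suresh, and Wu (2017).

*Proof.* Sufficiency follows from (12), because $\varepsilon$ is arbitrary. For necessity, pass to a subsequence on which $M\ge\kappa N\log N$ for some $\kappa>0$. Consider the 1-sparse program with $n=d$, $c_v=1/M$, and $h_v(x)=1-x_v$. Here $MS_M$ is the number of distinct scenarios observed.

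Let $f$ be the probability density proportional to $(\sin(w/4)/w)^4$. Its Fourier transform is nonnegative and supported on $[-1,1]$. Put $f_\pm(w)=f(w)(1\pm\cos2w)$. The Fourier transform $H$ of $f_+-f_-$ is nonzero, takes values in $[0,1]$, and is supported on $1\le|\theta|\le3$. Hence $f_+$ and $f_-$ are probability densities with the same finite second moment $\sigma^2$. For $\operatorname{Re}\beta>0$,

$$
\Psi(\beta):=\int e^{-\beta w^2}(f_+-f_-)\,dw=\frac1{\sqrt{4\pi\beta}}\int H(\theta)e^{-\theta^2/(4\beta)}\,d\theta. \tag{17}
$$

In particular, $\Psi$ is positive and continuous on $(0,\infty)$.

Let $\ell=\max\{32\log N,M/N\}$ and $d=\lceil2N\ell/\sigma^2\rceil$. The two priors draw $w_1,\dots,w_d$ independently from $f_+$ or from $f_-$, and set

$$
\lambda_v=w_v^2/\ell,\qquad p_v=\lambda_v\Big/\sum_{v'}\lambda_{v'}.
$$

Under both priors, $\sum_v\lambda_v/(2N)\to1$ in probability.

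Consider conditionally independent counts $K_v\sim\mathrm{Poi}(\lambda_v)$. The two generating functions of $K_v$ differ at $y$ by $\Psi((1-y)/\ell)$. If $|y|=1$ and $y\ne1$, then $\operatorname{Re}(1/(1-y))=1/2$, so (17) bounds this difference by $2\sqrt{\ell/|1-y|}\,e^{-\ell/8}$. Integrating around the circle shows that the probabilities of any one value of $K_v$ differ by $O(\sqrt\ell\,e^{-\ell/8})$.

Sum this bound over values up to $e^{\ell/16}$, and use Markov's inequality for larger values. The two laws of $(K_1,\dots,K_d)$ are then within total variation distance $O(d\sqrt\ell\,e^{-\ell/16})=o(1)$. Listing the counted scenarios in random order gives a Poisson sample from $p$, whose size exceeds $N$ with probability tending to one. The two laws of $(\omega_1,\dots,\omega_N)$ are therefore also within $o(1)$.

Put $\beta=M/(2N\ell)$, which lies in $[\min(\kappa/64,1/2),\,1/2]$. By (2)–(4),

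$$
z_M=\frac1M\sum_v(1-e^{-Mp_v})+o_{\Pr}(1)=\frac1M\sum_v(1-e^{-\beta w_v^2})+o_{\Pr}(1).
$$

The second step uses $\sum_v|p_v-\lambda_v/(2N)|\to0$ in probability. Since $d/M=(1+o(1))/(\beta\sigma^2)$, Chebyshev's inequality shows that $z_M$ concentrates under each prior. The two centers differ by $(1+o(1))\Psi(\beta)/(\beta\sigma^2)$, which is bounded away from zero. Now apply (16). ∎

We next show that the gain can disappear without convexity or without sparsity. The examples adapt arguments for maximum cut (Kapralov, Khanna, and Sudan 2015) and for testing linear codes (Ben-Sasson, Harsha, and Raskhodnikova 2005).

**Proposition 4** Fix $\gamma'$. For all large $N$:

(a) There is a 2-sparse program such that, if $x$ is restricted to $\{0,1\}^d$, every forecast has worst-case error at least $1/10$ whenever $M\ge24N$.

(b) With $s=2\lceil40\log N\rceil$, we have $R_s(N,M)\ge1/100$ whenever $M\ge1500N$.

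Both examples have linear programs as their second stage.

*Proof.* Take $c=0$. By (2), it suffices to consider $S_M$.

(a) Let $d=4N+1$. A scenario is a pair $\{v,v'\}$ and a bit $b$. Its cost is $|x_v-x_{v'}|$ if $b=0$ and $|x_v+x_{v'}-1|$ if $b=1$. The pair is uniformly distributed.

Under the first prior, $b=x^\circ_v\oplus x^\circ_{v'}$ for a uniformly chosen binary vector $x^\circ$, so $S_M=0$. Under the second, each $b$ is an independent fair bit. Hoeffding's inequality then gives $\Pr(S_M<1/4)\le2^de^{-M/8}\to0$.

If the $N$ observed pairs form a forest, their bits are independent and fair under both priors. The expected number of cycles, counting repeated pairs, is at most

$$
\sum_{l\ge2}\frac1{2l}\Big(\frac{2N}{d-1}\Big)^l<0.1.
$$

Apply (16) with $\Delta=1/4$ and $\epsilon=0.1$.

(b) The binary entropy of $1/10$ is below $1/2$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\{0,1\}^s$ of dimension $s/2$ whose dual has minimum distance above $s/10$. Any $\lfloor s/10\rfloor$ coordinates of a uniform element of a coset of $\mathcal C$ are then independent fair bits. By counting, some word $w$ has Hamming distance above $s/10$ from $\mathcal C$.

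Split $d=s\lceil20N/s\rceil\le21N$ variables into blocks of size $s$. A scenario $(v,b)$ has cost

$$
\tfrac12|x_v-b|+\tfrac12\operatorname{dist}_\infty\big(x_{\text{block of }v},\operatorname{conv}\mathcal C\big).
$$

Let $v$ be uniform and $b=x^\circ_v$. The blocks of $x^\circ$ are independent, uniform on $\mathcal C$ under the first prior and uniform on $w+\mathcal C$ under the second. By Chernoff's bound, the probability that some block receives more than $s/10$ of the $N$ observations is at most $(d/s)e^{-s/60}\to0$. The two laws of the data are thus within $o(1)$.

Under the first prior, $S_M=0$. Under the second, replace each block of $x$ by a nearest point of $\operatorname{conv}\mathcal C$. This increases no scenario cost, and the costs are affine on the product of these hulls. Hence $2S_M$ is the least observed frequency of disagreement with $x^\circ$ among $2^{d/2}$ concatenations of codewords. Each frequency has mean above $1/10$, so

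$$
\Pr(S_M<1/40)\le2^{d/2}e^{-M/200}\to0.
$$

Apply (16) with $\Delta=1/40$. ∎

## 6 DECOMPOSITION-BASED EXTENSIONS

Some dense couplings can be removed by duality, after which (13) handles a grid of multipliers.

**Proposition 5** Fix $s$ and let $N\le M=o(N\log N)$. Forecasts with uniformly vanishing error exist in each of the following two variants of an $s$-sparse program.

(a) The level $\gamma'$ is fixed, and there are at most $\sqrt N$ additional constraints $Ax\le b$, with $\|Ax-b\|_\infty\le1$ on the box. For a fixed $\alpha>0$, some $x^\circ$ in the box satisfies $Ax^\circ\le b-\alpha\mathbf 1$ and $cx^\circ\le1+\min_{x\in[0,1]^d}cx$.

(b) The level $\gamma'$ varies arbitrarily with $N$, and one listed scenario, possibly never observed, has $h_\omega\equiv1$.

*Proof.* (a) Inequality (2) still holds. Write $S_M(c')$ for the sample average value on the box with cost vector $c'$. By Lagrangian duality, the constrained value is

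$$
\max_{y\ge0}\{S_M(c+yA)-yb\}.
$$

Evaluating the Lagrangian at $x^\circ$ shows that we may require $\|y\|_1\le2/\alpha$. The maximand is 1-Lipschitz in $\|y\|_1$, and this set has an $\varepsilon$-net of size at most $(1+4/(\alpha\varepsilon))^{\sqrt N}$. Maximize the forecasts over the net. By (13), the error is at most $2\varepsilon+o(1)$.

(b) We may assume $r>0$. The dual of the inner problem in (1), as in Love and Bayraksan (2013) with the multiplier rescaled, is

$$
\inf_{\mu>1,\ \lambda>0}\Big\{\mu+\lambda\Big(\frac rM-1+\log\frac\lambda\mu\Big)+\frac1M\sum_{i=1}^M\psi_{\lambda,\mu}(h_{\omega_i}(x))\Big\},
$$

where $\psi_{\lambda,\mu}(y)=-\lambda\log(1-y/\mu)$. For given $\mu$, the best multiplier is

$$
\lambda=e^{-r/M}\prod_i(\mu-h_{\omega_i}(x))^{1/M}\le\mu,
$$

and the resulting value is $\mu-\lambda$. This multiplier increases with $\mu$. Requiring $\mu\ge1+\varepsilon$ and $\lambda\le\mu$ therefore changes the infimum by at most $\varepsilon$.

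On this range, $\psi_{\lambda,\mu}$ is convex and increasing on $[0,1]$, vanishes at 0, and has slope at most $2/\varepsilon$. These functions have a uniform $\varepsilon$-net whose size depends only on $\varepsilon$. For each member $\psi$, the costs $(\varepsilon/2)c$ and $(\varepsilon/2)\psi\circ h_\omega$ form an $s$-sparse program. Apply (13) to these programs with accuracy $\varepsilon^2$, exchange the minimizations over $x$ and $(\lambda,\mu)$, and substitute the forecasts. The error is $O(\varepsilon)+o(1)$.

In both parts, $\varepsilon$ is arbitrary. ∎

Part (b) includes the chi-square choice of $\gamma'$ in Love and Bayraksan (2013), for which $r$ grows with the number of scenarios.

## 7 APPLICATION TO THE VALUE OF UNLIMITED DATA

### 7.1 Estimating the True Optimal Value

Let $z^*=\min_{x\in[0,1]^d}\{cx+\sum_\omega p_\omega h_\omega(x)\}$. The expected cost of a fixed decision can be estimated by a sample mean. An estimate of $z^*$ then tells the planner the most that any amount of data could save.

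**Proposition 6** Fix $s\ge1$ and $\varepsilon\in(0,1)$. For all large $d$, the value $z^*$ of every $s$-sparse program in $d$ variables can be estimated with expected error at most $3\varepsilon$, uniformly in $p$, from $O_{s,\varepsilon}(d/\log d)$ observations. For $\varepsilon$ below an absolute constant, order $d/\log d$ is necessary in the worst case. In contrast, for some 1-sparse program, every decision based on at most $d/2$ observations has worst-case expected optimality gap at least $1/4$.

*Proof.* Let $x^*$ be optimal. Choose $g_\omega\in\partial h_\omega(x^*)$ with $(c+\mathbb Eg)(x-x^*)\ge0$ on the box, and let $\bar g$ be their average over $M$ observations. By convexity,

$$
S_M\ge cx^*+\frac1M\sum_ih_{\omega_i}(x^*)-\|\bar g-\mathbb Eg\|_1.
$$

Moreover,

$$
\mathbb E\|\bar g-\mathbb Eg\|_1\le\sum_v\sqrt{\Pr(v\in I_\omega)/M}\le\sqrt{sd/M}.
$$

Hence $z^*-\sqrt{sd/M}\le\mathbb ES_M\le z^*$. Take $M=\lceil sd/\varepsilon^2\rceil$ and $N=\lceil4\Gamma M/\log d\rceil$. For large $d$ we have $N\le M$, and $e^{\Gamma M/N}/\sqrt N\le d^{1/4}/\sqrt N\to0$. Theorem 1 with $r=0$, together with (4), gives error $2\varepsilon+o(1)$.

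For necessity, use the priors of Theorem 2 with $\ell=32\log d$ and $N=\lfloor\sigma^2d/(2\ell)\rfloor$. The two laws of the data are again within $o(1)$. With $h_v=1-x_v$ and $c_v=b/(\sigma^2d)$,

$$
z^*=\sum_v\min(c_v,p_v)\to\mathbb E\min(b,w^2)/\sigma^2\quad\text{in probability}.
$$

The two laws of $w^2$ differ, so these limits differ for some $b>0$. Now apply (16).

Finally, let $c=0$ and let scenario $(v,b)$ cost $|x_v-b|$. Take $v$ uniform and $b=x^\circ_v$ for a uniformly chosen binary vector $x^\circ$. Then $z^*=0$. At least half the variables are unobserved, and each of them contributes $1/(2d)$ to the expected cost of any decision. ∎

### 7.2 A Network Model

Consider a directed network with a source, a sink, and $d$ other nodes. Its arc capacities are unknown and sum to one. Each observation reports one arc, drawn with probability equal to its capacity. Fix $x_{\rm source}=1$ and $x_{\rm sink}=0$, let $c=0$, and give arc $(v,v')$ the cost $\max(0,x_v-x_{v'})$.

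This program is 2-sparse. It is the linear programming form of minimum cut, so $z^*$ is the maximum flow. By Proposition 6, the maximum flow can be estimated to any fixed fraction of total capacity from $O(d/\log d)$ sampled arcs, with no assumption on degrees or topology. For large $d$, almost every node is absent from such a sample.

## 8 CONCLUSION AND FUTURE WORK

For $s$-sparse convex programs with fixed $s$ and a fixed likelihood level, the future optimal cost can be forecast with uniformly vanishing error exactly when $M=o(N\log N)$. In the worst case, fewer observations are needed to learn what data is worth than to realize that worth.

Several questions remain open. The constant $\Gamma$ is exponential in $s^2/\varepsilon^2$, so (11) is not yet a practical procedure, and we do not know the best dependence on $\varepsilon$. We have not located the transition between fixed $s$ and $s$ of order $\log N$. Our forecasts concern optimal values, and do not give the out-of-sample cost of the decision that $M$ observations would produce. Finally, first stages with many flow balance equations, as in water allocation models, fall outside Proposition 5.

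## REFERENCES

Ben-Sasson, E., P. Harsha, and S. Raskhodnikova. 2005. "Some 3CNF properties are hard to test". *SIAM Journal on Computing* 35.

Bertsimas, D., V. Gupta, and N. Kallus. 2018. "Robust sample average approximation". *Mathematical Programming* 171.

Cohen, E. 1997. "Size-estimation framework with applications to transitive closure and reachability". *Journal of Computer and System Sciences* 55.

Fischer, E., O. Lachish, and Y. Vasudev. 2015. "Trading query complexity for sample-based testing and multi-testing scalability". In *Proceedings of FOCS*.

Good, I. J., and G. H. Toulmin. 1956. "The number of new species, and the increase in population coverage, when a sample is increased". *Biometrika* 43.

Guigues, V., A. Juditsky, and A. Nemirovski. 2017. "Non-asymptotic confidence bounds for the optimal value of a stochastic program". *Optimization Methods and Software* 32.

Hao, Y., and A. Orlitsky. 2020. "Data amplification: Instance-optimal property estimation". In *Proceedings of ICML*.

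Jiao, J., Y. Han, and T. Weissman. 2018. "Minimax estimation of the $L_1$ distance". *IEEE Transactions on Information Theory* 64.

Kapralov, M., S. Khanna, and M. Sudan. 2015. "Streaming lower bounds for approximating MAX-CUT". In *Proceedings of SODA*.

Kapralov, M., S. Mitrović, A. Norouzi-Fard, and J. Tardos. 2020. "Space efficient approximation to maximum matching size from uniform edge samples". In *Proceedings of SODA*.

Klusowski, J. M., and Y. Wu. 2020. "Estimating the number of connected components in a graph via subgraph sampling". *Bernoulli* 26.

Kong, W., and G. Valiant. 2018. "Estimating learnability in the sublinear data regime". In *Advances in Neural Information Processing Systems* 31.

Last, G., and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Love, D., and G. Bayraksan. 2013. "Two-stage likelihood robust linear program with application to water allocation under uncertainty". In *Proceedings of the 2013 Winter Simulation Conference*.

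McDiarmid, C. 1989. "On the method of bounded differences". In *Surveys in Combinatorics*. Cambridge University Press.

Nemirovski, A., A. Juditsky, G. Lan, and A. Shapiro. 2009. "Robust stochastic approximation approach to stochastic programming". *SIAM Journal on Optimization* 19.

Orlitsky, A., A. T. Suresh, and Y. Wu. 2016. "Optimal prediction of the number of unseen species". *Proceedings of the National Academy of Sciences* 113.

Parnas, M., and D. Ron. 2007. "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms". *Theoretical Computer Science* 381.

Polyanskiy, Y., A. T. Suresh, and Y. Wu. 2017. "Sample complexity of population recovery". In *Proceedings of COLT*.

Valiant, G., and P. Valiant. 2011. "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs". In *Proceedings of STOC*.

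"The value of information and the distributionally robust solution". 2026. arXiv:2612.39687.

Wang, Z., P. W. Glynn, and Y. Ye. 2016. "Likelihood robust optimization for data-driven problems". *Computational Management Science* 13.

Yoshida, Y. 2011. "Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP". In *Proceedings of STOC*.
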